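# Zap Q-Learning for Optimal Stopping: A Sharp Step-Size Condition and the Limit Law with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Devraj, Bušić and Meyn proved that Zap Q-learning converges for optimal stopping with linear function approximation, assuming bounded iterates, a density for the features, and a special terminal cost. We remove these assumptions without changing the algorithm, allow unbounded features, and obtain the almost sure rate $O(\sqrt{\log\log n/n})$ for their step-sizes. Convergence persists however slowly the two time-scales separate, and it can fail for every finite limiting ratio of the step-sizes. We also describe the fluctuations. Without ties between stopping and continuing, a functional central limit theorem holds with the optimal covariance. With ties, every limit of the scaled error is a driftless diffusion with discontinuous coefficients. The limit is therefore centered, but need not be Gaussian.

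## I. Introduction

Let $\{X_n\}$ be a Markov chain on a standard Borel space $\mathsf X$, with transition kernel $P$. Given a running cost $c$, a terminal cost $c_s$ and a discount factor $\beta\in(0,1)$, one seeks a stopping time $\tau$ minimizing
$$\mathsf E\Big[\sum_{n<\tau}\beta^nc(X_n)+\beta^\tau c_s(X_\tau)\Big].$$

### A. Definitions & Problem Setup

It is optimal to stop when $c_s\le Q^*$, where $Q^*=c+\beta P\min(c_s,Q^*)$ [2]. This function is approximated by $Q^\theta=\theta^\top\psi$, with $\psi:\mathsf X\to\mathbb R^d$.

We write $\psi_n=\psi(X_n)$, and $|\cdot|$ for Euclidean and operator norms. The invariant law is $\varpi$, and expectations of functions of the chain are in steady state.

### B. Objective

The goal is to estimate the root $\theta^*$ of $\bar f(\theta)=\mathsf E f_n(\theta)$, where
$$f_n(\theta)=\psi_{n-1}\big[c(X_{n-1})+\beta\min(c_s(X_n),\theta^\top\psi_n)-\theta^\top\psi_{n-1}\big].$$

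### C. Literature Survey

This formulation is due to Tsitsiklis and Van Roy [2]. Matrix-gain and least-squares algorithms followed in [3], [4], and finite-time bounds for a scalar gain in [5]. Devraj and Meyn [6] introduced Zap Q-learning and analyzed the tabular case.

Our starting point is the main theorem of Chen, Devraj, Bušić and Meyn [1]. It gives convergence and an ODE approximation under these assumptions:

- **A1:** the chain is uniformly ergodic on a compact set.
- **A2:** the root is unique.
- **A3:** given $X_0=x$, the vector $\psi_1$ has a uniformly bounded likelihood ratio with respect to $N(\psi(x),I)$, and $c_s-1$ is in the span of the features.
- **A4:** the iterates are almost surely bounded.

The removal of A4 is conjectured there, and the central limit theorem (CLT) is left open.

The closest later work is [7], which treats a regularized gain on a finite state space and permits a discontinuous Jacobian. Its main theorem assumes boundedness, and an appendix addresses this for linear architectures. Its covariance analysis assumes smoothness near $\theta^*$ and leaves tightness open. The survey [8] notes the lack of theory for the single time-scale algorithm.

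The stability method of [9] has been extended to Markovian noise, for one time-scale in [10] and for two in [11]. These results require Lipschitz updates, whereas the Zap update contains an indicator function and a matrix inverse.

### D. Contributions

1. Theorem 3.2 removes A2–A4, weakens A1, and gives a rate.
2. Theorem 3.3 shows that separation of time-scales is necessary.
3. Theorem 3.4 proves the CLT anticipated in [1], and identifies what replaces it when $\bar f$ is not differentiable at its root.

Section II describes the algorithm and Section III states the results. They are proved in Sections IV and V, with technical lemmas proved in the Appendix.

## II. Q-Learning for Optimal Stopping

### A. Notation

Put $q_\theta=Q^\theta-c_s$ and
$$A_n(\theta)=\psi_{n-1}\big[\beta\,\mathbb I\{q_\theta(X_n)<0\}\psi_n-\psi_{n-1}\big]^\top,\qquad A(\theta)=\mathsf EA_n(\theta).$$
Then $|A_n(\theta)|\le L_n:=1+|\psi_{n-1}|(|\psi_{n-1}|+|\psi_n|)$, and
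$$f_n(\theta+v)-f_n(\theta)=\int_0^1A_n(\theta+sv)v\,ds.\tag{1}$$
The same identity holds for $\bar f$ and $A$. We use the decomposition
$$f_n(\theta)=\bar f(\theta)+\Delta_n+e_n(\theta),\qquad \Delta_n=f_n(\theta^*).$$

### B. Zap Q-Learning

Start at time $n_0\ge0$ from any $(\theta_{n_0},\widehat A_{n_0})$. For $n>n_0$, set
$$\begin{aligned}\widehat A_n&=\widehat A_{n-1}+\gamma_n[A_n(\theta_{n-1})-\widehat A_{n-1}],\\ \theta_n&=\theta_{n-1}+n^{-1}G_nf_n(\theta_{n-1}),\qquad G_n=-\widehat A_n^\dagger,\end{aligned}\tag{2}$$
where $\dagger$ denotes the pseudo-inverse. Write $\tilde\theta_n=\theta_n-\theta^*$. Algorithm 1 of [1] is the case $n_0=0$ and $\gamma_n=n^{-\varrho}$, with $\frac12<\varrho<1$.

### C. Discussion

Without A3 the function $A$ can be discontinuous, and $\widehat A_n$ need not track $A(\theta_n)$. We measure the discrepancy using
$$\mathcal S(\theta,\eta)=\{x:|q_\theta(x)|\le\eta|\psi(x)|\},\qquad R(\theta,\eta)=\int_{\mathcal S(\theta,\eta)}\psi\psi^\top d\varpi.$$
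If $|\theta'-\theta|\le\eta$, the two parameters give the same decision outside $\mathcal S(\theta,\eta)$. Hence, using Cauchy–Schwarz for the second line,
$$\begin{aligned}|[A_n(\theta')-A_n(\theta)]v|&\le|\psi_{n-1}|\,|\psi_n^\top v|\,\mathbb I\{X_n\in\mathcal S(\theta,\eta)\},\\ |[A(\theta')-A(\theta)]v|&\le C\sqrt{v^\top R(\theta,\eta)v}.\end{aligned}\tag{3}$$
Throughout, $C$ is a deterministic constant that may change between occurrences.

## III. Assumptions and Main Results

### A. Preliminaries

As in [1], the matrix $\Sigma_\psi=\mathsf E\psi_0\psi_0^\top$ is assumed positive definite. Let $\lambda=(1-\beta)\lambda_{\min}(\Sigma_\psi)$. The following is essentially contained in [1], [2].

**Lemma 3.1.** For all $\theta$ and $v$, $v^\top A(\theta)v\le-\lambda|v|^2$. The map $\bar f$ is a bijection, and
$$\lambda|\theta-\theta'|\le|\bar f(\theta)-\bar f(\theta')|\le C|\theta-\theta'|.$$

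### B. Assumptions & Main Result

**B1.** For each $x$, $P^n(x,\cdot)\to\varpi$ in total variation. Some power of $P-\mathbf 1\otimes\varpi$ has norm less than one on $L_2(\varpi)$.

**B2.** The vector $\psi_0$ has moments of all orders, and $\mathsf E[|\psi_0|^2(c(X_0)^2+c_s(X_1)^2)]<\infty$.

**B3.** The step-sizes $\gamma_n\in(0,1]$ are deterministic, $n\gamma_n\to\infty$, and $\gamma_n=O(n^{-\varrho})$ for some $\varrho\in(0,1)$.

The hypotheses of [1] imply these. Uniform ergodicity gives B1 by interpolation between $L_1$ and $L_\infty$. It also gives $k,r$ such that $\mathsf P_x\{|\psi_k|\le r\}\ge\frac12$ for all $x$. Since A3 gives $\mathsf E_x|\psi_k-\psi(x)|\le Ck$, the function $\psi$ is bounded, and then so is $c_s$. Finally, $c\in L_2(\varpi)$ is a standing assumption in [1].

The finance model of [1], which its theorem does not cover, satisfies B1 and B2 for any basis of polynomial growth.

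**Theorem 3.2.** Under B1–B3, the following hold almost surely, from every initial condition.

(i) The estimates converge, with
$$|\tilde\theta_n|=O\big(\sqrt{\log\log n/n}+n^{-\varrho}\big).$$

(ii) The ODE approximation of [1] holds. That is, let $\bar w$ interpolate $\theta_n$ at the times $\sum_{k\le n}1/k$, and let $w^s$ solve $\frac d{dt}\bar f(w)=-\bar f(w)$ with $w^s(s)=\bar w(s)$. Then $\sup_{t\ge s}|\bar w(t)-w^s(t)|\to0$ as $s\to\infty$.

The condition $n\gamma_n\to\infty$ cannot be replaced by any finite ratio.

**Theorem 3.3.** For each $K\in(0,\infty)$ there is a stopping problem with a stationary, uniformly ergodic chain on the circle, two smooth features, and $\theta^*=0$, for which the following holds. If $n\gamma_n\to K$, then
$$\lim_{n_0\to\infty}\mathsf P\{|\theta_n|>1\text{ for all }n\ge n_0\}=1,$$
uniformly over a nonempty open set of initial conditions with $\widehat A_{n_0}$ negative definite.

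In particular, the choice $\gamma_n=n^{-\varrho}$, with $0<\varrho\le1$, is consistent for every problem satisfying B1–B2 and every initialization $(n_0,\theta_{n_0},\widehat A_{n_0})$ if and only if $\varrho<1$.

### C. Asymptotic Variance and Limit Law

Define
$$\Sigma_\Delta=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{k\le n}\Delta_k\Big),\qquad \Sigma^*=A(\theta^*)^{-1}\Sigma_\Delta A(\theta^*)^{-\top}.$$
The matrix $\Sigma^*$ is the optimal covariance identified in [1], [6]. The set of *ties* is $\mathcal T=\{x:q_{\theta^*}(x)=0\}$. For $u\in\mathbb R^d$, put
$$A_*(u)=\lim_{s\downarrow0}A(\theta^*+su)=A(\theta^*)+\beta\,\mathsf E\big[\psi_0\psi_1^\top\mathbb I\{X_1\in\mathcal T,\ \psi_1^\top u<0\}\big].$$
These matrices have uniformly bounded inverses by Lemma 3.1. Consider the scaled error
$$U_n(t)=n^{-1/2}\lfloor nt\rfloor\,\tilde\theta_{\lfloor nt\rfloor},\qquad t\ge0,$$
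with errors and sums set to zero before time $n_0$. A sequence of processes is *C-tight* if it is tight and all its limit points are continuous.

**Theorem 3.4.** Suppose B1–B3 hold with $\varrho>\frac12$.

(i) The sequence $\{U_n\}$ is C-tight, and each limit point is a weak solution of
$$dU_t=-A_*(U_t)^{-1}dW_t,\qquad U_0=0,\tag{4}$$
where $W$ is a Brownian motion with covariance $\Sigma_\Delta$. In particular, $\sqrt n\,\tilde\theta_n$ is tight and all its limit laws have mean zero.

(ii) If $\varpi(\mathcal T)=0$, then $U_n\Rightarrow-A(\theta^*)^{-1}W$ and $\sqrt n\,\tilde\theta_n\Rightarrow N(0,\Sigma^*)$.

(iii) Suppose that, outside a $\varpi$-null set, $\psi$ takes finitely many values on $\mathcal T$, and that $\Sigma^*$ is positive definite on their span. Then (4) has a unique solution in law, and $U_n\Rightarrow U$.

Under A3, a tie forces $\psi$ into an affine hyperplane, which has probability zero. Part (ii) therefore gives the CLT under the hypotheses of [1].

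## IV. Proof of Theorems 3.2 and 3.4

### A. Overview of the Proof

The matrix $\widehat A_n$ is eventually negative definite, whatever the parameters do. Its error acts only on directions that cross a nearby decision boundary. A path cannot keep moving across such a boundary while remaining close to it, so this error has no effect in the limit. We prove this twice: by counting for the ODE, and by the occupation time formula for the diffusion.

Rescaling by the size of the iterate is the idea of [9]. Comparing $\widehat A_nv$ with a directional derivative is an idea of [7], and the chain rule that results is akin to that of [12].

We may assume that the chain is stationary from time $n_0$, and Markov for a filtration $\{\mathcal F_n\}$ for which the initial condition is $\mathcal F_{n_0}$-measurable. To see this, couple $X_m$ maximally with a variable of law $\varpi$, and restart (2) at time $m$ with the resulting stationary chain. By B1, the two algorithms coincide forever with probability tending to one as $m\to\infty$. All our conclusions survive this approximation. For (4), note that the solution laws of a martingale problem with bounded coefficients form a set closed in total variation.

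### B. ODE Analysis

Let $\mathcal H$ consist of the sets $\{x:v^\top z(x)<0\}$, where $z=(\psi,c_s,|\psi|,1)$ and $v\in\mathbb R^{d+3}$. It contains $\mathsf X$ and each set $\{q_\theta<0\}$. The complement of $\mathcal S(\theta,\eta)$ is a disjoint union of two of its members.

**Lemma 4.1.** Let $\mu_{n,k}\ge0$ be deterministic, with finitely supported rows, $\sum_k\mu_{n,k}\le1$, and $\max_k\mu_{n,k}=O(n^{-\kappa})$ for some $\kappa>0$. If $h_k=h(X_{k-1},X_k)$ has moments of all orders, then
$$\sup_{B\in\mathcal H}\Big|\sum_k\mu_{n,k}\big(h_k\mathbb I_B(X_k)-\mathsf E[h_k\mathbb I_B(X_k)]\big)\Big|\to0\quad\text{a.s.}$$

Take $\ell_n=\lceil n^{\varrho/2}\rceil$ and the windows $I_n=\{n+1,\dots,n+\ell_n\}$. The lemma gives, almost surely for large $n$,
$$\sup_\theta\Big|\sum_{k\in I_n}[A_k(\theta)-A(\theta)]\Big|=o(\ell_n),\qquad\sum_{k\in I_n}L_k\le C\ell_n.\tag{5}$$

**Lemma 4.2.** There are deterministic integers $m_n<n$ with $m_n/n\to1$, and random $\varepsilon_n\to0$, such that the following hold almost surely for large $n$.

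(i) $\widehat A_n$ is invertible, $|G_n|\le2/\lambda$, $v^\top G_nv\ge|v|^2/C$ for all $v$, and $|G_n-G_{n-1}|\le C\gamma_nL_n$.

(ii) For all $v,\theta,\eta$ such that $\max_{m_n\le k<n}|\theta_k-\theta|\le\eta$,
$$|[\widehat A_n-A(\theta)]v|\le C\sqrt{v^\top R(\theta,\eta)v}+\varepsilon_n|v|.\tag{6}$$

The additive noise is treated with Poisson's equation, as in [1]. Put $\bar\Delta(x)=\mathsf E_x\Delta_1$ and $\hat g=\sum_{j\ge0}P^j\bar\Delta$. This series converges in $L_2(\varpi)$ by B1 and B2. Then
$$D_k=\Delta_k+\hat g(X_k)-\hat g(X_{k-1})$$
is a stationary martingale difference sequence with covariance $\Sigma_\Delta$. Define
$$\Gamma_k=G_k\mathbb I\{|G_k|\le2/\lambda\},\qquad M_n=\sum_{n_0<k\le n}\Gamma_{k-1}D_k,\qquad Z_n=\sum_{n_0<k\le n}G_k\Delta_k.$$

**Lemma 4.3.** Almost surely, $Z_n=M_n+O(n^{1-\varrho})+o(\sqrt n)$ and $M_n=O(\sqrt{n\log\log n})$.

The scales of the noise and of the error on $[n,2n]$ are
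$$\nu_n=n^{-1/2}+n^{-1}\max_{m\le2n}|Z_m|,\qquad r_n=|\tilde\theta_n|+\nu_n.$$

**Lemma 4.4.** Almost surely for large $n$, uniformly over $n\le m\le2n$,
$$|\tilde\theta_m|\le Cr_n,\qquad\sum_{k=n+1}^mG_ke_k(\theta_{k-1})=o(nr_n).$$

The next lemma is an ODE approximation with *relative* error. It applies whether $|\tilde\theta_n|$ is large or small, so it yields stability and the rate together.

**Lemma 4.5.** For each $\epsilon>0$ there is an almost surely finite $C_\epsilon$ such that, for large $n$,
$$\max_{n\le m\le2n}\Big|\bar f(\theta_m)-\frac nm\bar f(\theta_n)\Big|\le\epsilon|\tilde\theta_n|+C_\epsilon\nu_n.$$

**Proof of Theorem 3.2.** Taking $\epsilon=\lambda/6$ gives
$$|\bar f(\theta_{2n})|\le\tfrac23|\bar f(\theta_n)|+C_\epsilon\nu_n.$$
Iterating and using Lemma 3.1, we obtain a finite random $C_\omega$ such that
$$r_{2^j}\le C_\omega\sum_{i=0}^j(2/3)^{j-i}\nu_{2^i}.\tag{7}$$
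By Lemma 4.3, $\nu_n=O(\sqrt{\log\log n/n}+n^{-\min(\varrho,1/2)})$. Since $2/3<2^{-1/2}$, the same bound holds for $r_n$ along powers of two. Lemma 4.4 then gives (i).

For (ii), $w^s(t)=\bar f^{-1}(e^{-(t-s)}\bar f(\bar w(s)))$. Both this function and $\bar w(t)$ tend to $\theta^*$ as $s\to\infty$, uniformly in $t\ge s$. ∎

### C. Diffusion Analysis

We use two facts from [13, VI.4.13 and VI.6.30]. Square-integrable martingales starting at zero are tight if the traces of their predictable brackets are C-tight. Martingales that converge in law do so jointly with their quadratic covariations, provided their largest jumps on each bounded interval are bounded in $L_1$.

**Proof of Theorem 3.4.**

*Step 1: tightness.* Since $\varrho>\frac12$, Lemma 4.3 bounds $\nu_n$ by a random constant times $n^{-1/2}+n^{-1}\max_{m\le2n}|M_m|$. By Doob's inequality, the latter has mean $O(n^{-1/2})$. Hence (7) gives $\sum_{2^j\le n}2^jr_{2^j}=O_P(\sqrt n)$, and Lemma 4.4 gives
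$$\max_{k\le n}k|\tilde\theta_k|+\sum_{k\le n}|\tilde\theta_k|=O_P(\sqrt n).\tag{8}$$

Put $b_k=\tilde\theta_{k-1}+G_k\bar f(\theta_{k-1})$. Recursion (2) reads
$$k\tilde\theta_k-(k-1)\tilde\theta_{k-1}=G_k\Delta_k+G_ke_k(\theta_{k-1})+b_k.$$
Sum this identity, applying Lemma 4.3, and Lemma 4.4 on dyadic blocks:
$$\max_{m\le n}\Big|m\tilde\theta_m-M_m-\sum_{k\le m}b_k\Big|=o_P(\sqrt n).\tag{9}$$
For large $k$ we have $|b_k|\le C|\tilde\theta_{k-1}|$. By (8), for each $\epsilon>0$,
$$\lim_{\delta\downarrow0}\limsup_n\mathsf P\Big\{\sum_{k\le\delta n}|b_k|>\epsilon\sqrt n\Big\}=0.\tag{10}$$
Also $\max_{\delta n\le k\le Tn}|b_k|=O_P(n^{-1/2})$ for fixed $0<\delta<T$. Thus $n^{-1/2}\sum_{k\le nt}b_k$ is C-tight.

The martingales $n^{-1/2}M_{\lfloor nt\rfloor}$ and $W_n(t)=n^{-1/2}\sum_{k\le nt}D_k$ are also C-tight. Indeed, their bracket increments are dominated by $Cn^{-1}\mathsf E[|D_k|^2\mid\mathcal F_{k-1}]$, to which the ergodic theorem applies, and $\max_{k\le n}|D_k|=o(\sqrt n)$. By (9), $U_n$ is C-tight.

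*Step 2: the drift vanishes.* Let
$$\chi(s)^2=\int|\psi|^2\,\mathbb I\{0<|q_{\theta^*}|\le s|\psi|\}\,d\varpi,$$
so that $\chi(s)\to0$ as $s\downarrow0$. On $\mathcal T$ we have $q_{\theta^*+u}=\psi^\top u$. Treating $\mathcal T$ and its complement separately gives
$$\begin{aligned}|A(\theta^*+u)-A_*(u)|&\le C\chi(|u|),\\ \sqrt{u^\top R(\theta^*+u,\eta)u}&\le C\eta+\chi(|u|+\eta)|u|.\end{aligned}\tag{11}$$
Since $A_*(su)=A_*(u)$ for $s>0$, the first bound and (1) imply
$$\bar f(\theta^*+u)=A(\theta^*+u)u+o(|u|).$$

For large $k$, $b_k=G_k[\bar f(\theta_{k-1})-\widehat A_k\tilde\theta_{k-1}]$. Apply (6) with $\theta=\theta_{k-1}$, $v=\tilde\theta_{k-1}$ and $\eta=\eta_k:=\max_{m_k\le i<k}|\theta_i-\theta_{k-1}|$. By (11) and Theorem 3.2,
$$|b_k|\le C\eta_k+o(1)|\tilde\theta_{k-1}|\quad\text{a.s.}$$
C-tightness of $U_n$ and $m_k/k\to1$ give $\max_{\delta n\le k\le n}\eta_k=o_P(n^{-1/2})$. Together with (8)–(10), this proves
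$$\max_{m\le n}|m\tilde\theta_m-M_m|=o_P(\sqrt n).\tag{12}$$

*Step 3: brackets of a limit.* Write $\Gamma^n_t=\Gamma_{\lfloor nt\rfloor}$. Any subsequence has a further subsequence along which
$$\Big(U_n,\ W_n,\ \int_0^\cdot\Gamma^n_t\,dt,\ \int_0^\cdot\Gamma^n_t\Sigma_\Delta(\Gamma^n_t)^\top dt\Big)\Rightarrow\Big(U,\ W,\ \int_0^\cdot\bar G_t\,dt,\ \int_0^\cdot\bar H_t\,dt\Big),\tag{13}$$
with $\bar G$ and $\bar H$ bounded. By (12) and the $L_2$ bounds on the martingales, $(U,W)$ is a continuous martingale.

The quadratic variation of $n^{-1/2}M_{\lfloor nt\rfloor}$ is $n^{-1}\sum_{k\le nt}\Gamma_{k-1}D_kD_k^\top\Gamma_{k-1}^\top$. The sequence $\Gamma_k$ is bounded, and $\Gamma_k-\Gamma_{k-1}\to0$ by Lemma 4.2 and (5). We may therefore freeze $\Gamma$ on blocks of fixed length $\ell$, with vanishing error. Replacing $D_kD_k^\top$ by $\Sigma_\Delta$ then costs, on a bounded time interval, at most
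$$C\,\mathsf E\Big|\ell^{-1}\sum_{k\le\ell}D_kD_k^\top-\Sigma_\Delta\Big|+o(1)$$
in $L_1$. The first term vanishes as $\ell\to\infty$, by the ergodic theorem. The same argument applies to the other covariations. Hence
$$d\langle U\rangle_t=\bar H_t\,dt,\qquad d\langle U,W\rangle_t=\bar G_t\Sigma_\Delta\,dt,\qquad d\langle W\rangle_t=\Sigma_\Delta\,dt.$$
In particular, $W$ is a Brownian motion.

*Step 4: identification.* Set $\varepsilon_k=1$ until the bounds of Lemma 4.2 begin to hold, and adjoin the coordinate $\sup_{k\ge\sqrt n}\varepsilon_k\to0$ to (13). By Skorokhod's representation we may assume almost sure convergence. The left side of (13) determines the parameters and the truncated gains, so (6) remains valid in this representation. The integrands in (13) now converge weak-* on bounded intervals.

Fix $t>0$. Put $k=\lfloor nt\rfloor$ and $\theta=\theta^*+U_t/(t\sqrt n)$. Then $\eta:=\max_{m_k\le i<k}|\theta_i-\theta|=o(n^{-1/2})$. By dominated convergence, $A(\theta)\to A_*(U_t)$ and
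$$R(\theta,\eta)\to R_t:=\int_{\mathcal T}\psi\psi^\top\mathbb I\{\psi^\top U_t=0\}\,d\varpi.$$
Apply (6) to the columns of $\Gamma^n_t\Sigma_\Delta^{1/2}$, using $\widehat A_k\Gamma_k=-I$. In the Frobenius norm,
$$\big\|[A_*(U_t)\Gamma^n_t+I]\Sigma_\Delta^{1/2}\big\|_F^2\le C\operatorname{tr}\big[R_t\Gamma^n_t\Sigma_\Delta(\Gamma^n_t)^\top\big]+o(1),$$
where the error can be taken bounded. Integrate over $[0,T]$, expand the square, and pass to the weak-* limits:
$$\operatorname{tr}\Big\langle\int_0^\cdot A_*(U)\,dU+W\Big\rangle_T\le C\int_{\mathcal T}\int_0^T\mathbb I\{\psi(x)^\top U_t=0\}\,d\langle\psi(x)^\top U\rangle_t\,\varpi(dx).$$
For each $x$, the inner integral vanishes almost surely by the occupation time formula. By Tonelli's theorem the right side is zero almost surely. Thus $A_*(U)\,dU=-dW$, which proves (i). If $\varpi(\mathcal T)=0$, then $A_*\equiv A(\theta^*)$, which proves (ii).

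*Step 5: uniqueness.* If the span in (iii) is trivial, $A_*$ is constant. Otherwise let the columns of $\Psi$ be an orthonormal basis for it. Then $A_*(u)=A(\theta^*)+B(\Psi^\top u)\Psi^\top$, where $B$ is constant on each cell of a finite hyperplane arrangement.

Thus $Y=\Psi^\top U$ solves an autonomous equation with diffusion matrix $\Psi^\top A_*^{-1}\Sigma_\Delta A_*^{-\top}\Psi$. This matrix is nonsingular, because $\Psi^\top\Sigma^*\Psi$ is nonsingular and
$$\Psi^\top A(\theta^*)^{-1}=[I+\Psi^\top A(\theta^*)^{-1}B]\,\Psi^\top A_*^{-1}.$$
In particular, $Y$ spends no time on the hyperplanes.

Bass and Pardoux [14] prove that the martingale problem is well posed when the diffusion matrix is nonsingular and constant on each of finitely many polyhedra partitioning the space. So the law of $Y$ is unique. By Cherny [15], uniqueness in law implies uniqueness of the joint law of a solution and its driving Brownian motion. Since $U$ is a stochastic integral determined by $(Y,W)$, part (iii) follows. ∎

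## V. Examples

### A. A Non-Gaussian Limit

Let $X_n$ be i.i.d. uniform on $\{-1,1\}$, with $\psi\equiv1$, $c(x)=x$ and $c_s\equiv0$. Then $\theta^*=0$, $\Sigma^*=1$, and (4) becomes
$$dU_t=\frac{dW_t}{1-\beta\,\mathbb I\{U_t<0\}}.$$
This is the oscillating Brownian motion of [16]. With $\xi$ standard normal, $U_1$ is distributed as $|\xi|$ with probability $1/(2-\beta)$, and as $-|\xi|/(1-\beta)$ otherwise. Its mean is zero and its variance is $1/(1-\beta)$. So the Gaussian conclusion of Theorem 3.4(ii) can fail with ties.

For comparison, the exact root of $\sum_{k\le n}f_k(\theta)=0$, multiplied by $\sqrt n$, converges in law to $\xi^+-\xi^-/(1-\beta)$. That limit is biased and has the larger second moment $\frac12[1+(1-\beta)^{-2}]$. At a tie, Zap Q-learning therefore need not be asymptotically equivalent to solving the empirical equation.

### B. A Limit Cycle: Proof of Theorem 3.3

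*The model.* Let $\mathsf X=\mathbb R/2\pi\mathbb Z$, $\psi(x)=(\cos x,\sin x)^\top$, $c\equiv0$ and $c_s\equiv1$. Let $J$ be counterclockwise rotation by a right angle. For $\zeta>0$, chosen below, define $\beta\in(0,1)$ and an angle $\varphi$ by
$$\Lambda:=\big(I-\tfrac{2\zeta}\pi J\big)^{-1}=\beta^2e^{-\varphi J}.$$
With probability $\beta$ the chain moves from $x$ to $x+\varphi$. Otherwise it is resampled uniformly. It is uniformly ergodic, and $f_n(0)=0$, so $\theta^*=0$.

Write $\theta=r(\cos\phi,\sin\phi)^\top$, with $r=1/\cos a>1$ and $0<a<\pi/2$. Since $\mathsf E[\psi_0\mid X_1]=\beta e^{-\varphi J}\psi_1$, integration over the stopping arc gives
$$\begin{aligned}-\pi\Lambda^{-1}\bar f(\theta)&=(gI-\zeta J)\theta,\\ -\pi\Lambda^{-1}A(\theta)&=e^{\phi J}\operatorname{diag}(h,g)e^{-\phi J}-\zeta J,\end{aligned}$$
where $g=\frac12(a-\sin a\cos a)$ and $h=\frac12(a+\sin a\cos a)$.

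*The ODE.* When $n\gamma_n\to K$, the ODE associated with (2) is
$$\dot\theta=-\mathcal A^{-1}\bar f(\theta),\qquad\dot{\mathcal A}=K[A(\theta)-\mathcal A].\tag{14}$$
Define $S$ by $-\pi\Lambda^{-1}\mathcal A=e^{\phi J}Se^{-\phi J}-\zeta J$. Then (14) becomes
$$(S-\zeta J)\binom{\dot r/r}{\dot\phi}=\binom{-g}{\zeta},\qquad\dot S=K[\operatorname{diag}(h,g)-S]+\dot\phi\,(SJ-JS).\tag{15}$$
This is an autonomous system for $(a,S)$. The antisymmetric part of $S$ decays at rate $K$, independently of the other variables. For linear stability it therefore suffices to consider symmetric $S$.

Put $\kappa=\sqrt{K/3}$, choose $\zeta=\epsilon^4\kappa(1+2/K)/3$, and substitute
$$a=\epsilon y,\quad S_{11}=\epsilon s_0,\quad S_{12}=-\frac{\epsilon^2\kappa}Ks_1,\quad S_{22}=\frac{\epsilon^3}3s_2,\quad\frac{\dot r}r=\epsilon^2u,\quad\dot\phi=\epsilon\kappa\Omega.$$
We have $g=a^3/3+O(a^5)$, $h=a+O(a^3)$ and $\dot r/r=\dot a\tan a$. The rescaled equations thus extend smoothly to $\epsilon=0$, where they read
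$$\begin{gathered}y\dot y=u,\qquad\dot s_0=K(y-s_0),\qquad\dot s_1=K(\Omega s_0-s_1),\qquad\dot s_2=K(y^3-s_2)+2\Omega s_1,\\ s_1\Omega-3s_0u=y^3,\qquad Ks_2\Omega-3s_1u=K+2.\end{gathered}$$
There is an equilibrium at $y=s_0=s_1=\Omega=1$, $u=0$, $s_2=1+2/K$. Near it the last two equations determine $(\Omega,u)$ smoothly, since their determinant there is $3(K+1)$.

An eigenvector of the linearization, with eigenvalue $Kz$, satisfies
$$\begin{gathered}(1+z)\delta s_0=\delta y,\qquad(1+z)\delta s_1=\delta\Omega+\delta s_0,\qquad\delta\Omega+\delta s_1=3(1+Kz)\delta y,\\ K(1+z)\delta s_2=3K\delta y+2(\delta\Omega+\delta s_1),\qquad K\delta s_2+(K+2)\delta\Omega=3Kz\,\delta y.\end{gathered}$$
Suppose $\operatorname{Re}z\ge0$. The first four equations express all components as multiples of $\delta y$, so $\delta y\ne0$. In particular,
$$\delta\Omega=\frac{3(1+Kz)(1+z)^2-1}{(1+z)(2+z)}\,\delta y,\qquad K\delta s_2=\frac{3K+6+6Kz}{1+z}\,\delta y.$$
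The fifth equation then gives
$$3(K+1)\big[Kz^3+2(K+1)z^2+(K+6)z\big]+8(K+2)=0.$$
All coefficients are positive. The remaining Routh–Hurwitz condition is $3(K+1)^2(K+6)>4K(K+2)$, which holds for every $K>0$. Hence $\operatorname{Re}z<0$, a contradiction.

By the implicit function theorem, (15) has an exponentially stable equilibrium with $a>0$ and $\dot\phi\ne0$ for small $\epsilon>0$. Fix such an $\epsilon$. Then (14) has an exponentially attracting periodic orbit $\mathcal C$, on which $|\theta|>1$. On this orbit $\mathcal A_t=\int_0^\infty Ke^{-Ks}A(\theta_{t-s})\,ds$ is negative definite.

*Trapping.* Choose a compact neighborhood $\mathcal N$ of $\mathcal C$ on which both properties persist. There the vector field is smooth, the steps of (2) are $O(1/n)$, and $\varpi(\mathcal S(\theta,\eta))\to0$ uniformly as $\eta\to0$.

Take windows of length $\ell_n=\lceil n^{1/4}\rceil$. By (1), (3) and Lemma 4.1, the increment of $(\theta,\widehat A)$ over a window spent in $\mathcal N$ equals $\ell_n/n$ times the vector field of (14), plus $o(\ell_n/n)$. The bound on this error depends on the path of the chain, but not on the initialization.

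Choose $\delta,T>0$ so that solutions starting within $\delta$ of $\mathcal C$ stay at distance at least $\delta$ from the complement of $\mathcal N$, and are within $\delta/2$ of $\mathcal C$ from time $T$ on. Gronwall's inequality gives an almost surely finite $N$, depending only on the chain, with the following property. If $n\ge N$ and $(\theta_n,\widehat A_n)$ is within $\delta$ of $\mathcal C$, then the iterates follow (14) to within $\delta/2$ for logarithmic time $T+1$.

The iterates thus remain in $\mathcal N$ and return to within $\delta$ of $\mathcal C$. By induction they remain in $\mathcal N$ forever. Since $\mathsf P\{N\le n_0\}\to1$, the theorem follows. ∎

## VI. Conclusion

For optimal stopping, Zap Q-learning needs no projection, regularization or smoothness, but it does need two time-scales. With the usual step-sizes its error is of order $n^{-1/2}$ and its limit laws are centered, even with ties.

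Two questions are not settled here. Uniqueness in law for (4) is proved only under the conditions of Theorem 3.4(ii) or (iii). Also, our limit theorems concern distributions, and we do not claim convergence of the moments of $\sqrt n\,\tilde\theta_n$.

## Appendix

**Proof of Lemma 3.1.** For every $\theta$,
$$v^\top A_n(\theta)v\le\tfrac\beta2(v^\top\psi_n)^2-(1-\tfrac\beta2)(v^\top\psi_{n-1})^2.\tag{16}$$
Taking expectations proves the first claim. By (1), $-\bar f$ is Lipschitz and strongly monotone with constant $\lambda$. For each $y$, the map $\theta\mapsto\theta+\epsilon(\bar f(\theta)-y)$ is therefore a contraction for small $\epsilon>0$. This proves bijectivity. ∎

**Proof of Lemma 4.1.** By B1 and interpolation, $P^j-\mathbf 1\otimes\varpi$ decays geometrically in operator norm on each $L_p$, $2\le p<\infty$. Let $\xi_k=\xi(X_{k-1},X_k)$ be centered, with all moments finite. In the two-sided stationary chain with its natural filtration,
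$$\xi_k=\sum_{j\ge0}\big(\mathsf E[\xi_k\mid\mathcal F_{k-j}]-\mathsf E[\xi_k\mid\mathcal F_{k-j-1}]\big).$$
For fixed $j$ the summands are martingale differences in $k$, with $L_p$ norms decaying geometrically in $j$. Burkholder's inequality gives
$$\Big\|\sum_k\mu_{n,k}\xi_k\Big\|_p\le C_p\Big(\sum_k\mu_{n,k}^2\Big)^{1/2}=O(n^{-\kappa/2}).$$
Taking $p>2/\kappa$ and using Borel–Cantelli proves the assertion for each fixed measurable set $B$.

For uniformity we may assume $h\ge0$. Let $m(B)=\mathsf E[h_1\mathbb I_B(X_1)]$. It suffices to find, for each $\epsilon>0$, finitely many pairs $B^-\subset B^+$ with $m(B^+\setminus B^-)<\epsilon$, such that each member of $\mathcal H$ lies between the sets of some pair.

This classical property of half-spaces follows by induction on the dimension of $z$, dimension zero being trivial. The case $v=0$ gives the empty set. For a unit vector $v_0$, choose $\eta>0$ with
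$$m\{0<|v_0^\top z|\le\eta|z|\}<\epsilon/2.$$
For $|v-v_0|<\eta$, the signs of $v^\top z$ and $v_0^\top z$ agree where $|v_0^\top z|>\eta|z|$. On $\{v_0^\top z=0\}$, apply the induction hypothesis with $\epsilon/2$. Finitely many such neighborhoods cover the unit sphere. ∎

**Proof of Lemma 4.2.** Put $\mu_{n,k}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j)$ for $n_0<k\le n$. Then
$$\widehat A_n=\sum_k\mu_{n,k}A_k(\theta_{k-1})+o(1).$$
For $k\ge\sqrt n$, $\mu_{n,k}=O(n^{-\varrho/2})$. For $k<\sqrt n$, $\mu_{n,k}=O(n^{-1/2})$, because eventually $\gamma_j\ge1/j$. So Lemma 4.1 applies.

Since $n\gamma_n\to\infty$, we can choose $m_n$ with $m_n/n\to1$ and $\sum_{m_n<j\le n}\gamma_j\to\infty$. Then $\sum_{k>m_n}\mu_{n,k}\to1$. Lemma 4.1, applied to the remaining weights, gives $\sum_{k\le m_n}\mu_{n,k}L_k\to0$.

Averaging $L_k$ and (16) shows that eventually $|\widehat A_n|\le C$ and $v^\top\widehat A_nv\le-\lambda|v|^2/2$ for all $v$. Hence $\widehat A_n$ is invertible and $|G_n|\le2/\lambda$. With $u=G_nv$,
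$$v^\top G_nv=-u^\top\widehat A_nu\ge\lambda|u|^2/2\ge|v|^2/C.$$
The identity $G_n-G_{n-1}=G_n(\widehat A_n-\widehat A_{n-1})G_{n-1}$ completes (i).

For (ii), Lemma 4.1 gives $\sum_k\mu_{n,k}A_k(\theta)=A(\theta)+o(1)$, uniformly in $\theta$. By (3) and Cauchy–Schwarz,
$$\sum_{k>m_n}\mu_{n,k}\big|[A_k(\theta_{k-1})-A_k(\theta)]v\big|\le C\Big(\sum_k\mu_{n,k}(\psi_k^\top v)^2\,\mathbb I\{X_k\in\mathcal S(\theta,\eta)\}\Big)^{1/2}.$$
By Lemma 4.1 again, the sum on the right is $v^\top R(\theta,\eta)v+o(1)|v|^2$, uniformly in $\theta$ and $\eta$. ∎

**Proof of Lemma 4.3.** Writing $\hat g_k=\hat g(X_k)$, we have
$$G_k\Delta_k=G_{k-1}D_k+(G_k-G_{k-1})(\Delta_k+\hat g_k)+G_{k-1}\hat g_{k-1}-G_k\hat g_k.$$
Eventually $G_k=\Gamma_k$. The second term is eventually bounded by $Ck^{-\varrho}L_k|\Delta_k+\hat g_k|$, so its partial sums are $O(n^{1-\varrho})$ by the ergodic theorem. The last two terms telescope, and $\hat g_n=o(\sqrt n)$ because $\hat g\in L_2(\varpi)$. This proves the first claim.

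For the second we use the truncation of [17]. Put $l_k=\log\log(k+16)$ and $a_k=\sqrt{k/l_k}$. Let $D_k'$ be $D_k\mathbb I\{|D_k|\le a_k\}$ minus its conditional mean given $\mathcal F_{k-1}$. Since $\sum_{k\le m}(kl_k)^{-1/2}\le Ca_m$,
$$\sum_k\frac{\mathsf E|D_k-D_k'|}{\sqrt{kl_k}}\le C\,\mathsf E|D_1|^2<\infty.$$
By Kronecker's lemma, replacing $D_k$ by $D_k'$ changes $M_n$ by $o(\sqrt{nl_n})$.

Let $M'$ be a coordinate of the resulting martingale. Its increments up to time $n$ are bounded by $Ca_n$, and eventually $\langle M'\rangle_n\le Cn$ by the ergodic theorem. Freedman's inequality [18] gives
$$\mathsf P\Big\{\max_{k\le n}|M_k'|\ge x,\ \langle M'\rangle_n\le Cn\Big\}\le2\exp\Big(-\frac{x^2}{2C(n+a_nx)}\Big).$$
When $x$ is a large multiple of $\sqrt{nl_n}$, this is summable along $n=2^j$. Borel–Cantelli completes the proof. ∎

**Proof of Lemma 4.4.** Summation by parts gives
$$\max_{n\le m\le2n}\Big|\sum_{k=n+1}^mk^{-1}G_k\Delta_k\Big|\le2\nu_n.\tag{17}$$
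Thus $|\tilde\theta_m|\le2r_n+Cn^{-1}\sum_{k=n+1}^mL_k|\tilde\theta_{k-1}|$. The ergodic theorem and Gronwall's inequality give $|\tilde\theta_m|\le Cr_n$.

Partition $\{n+1,\dots,m\}$ into consecutive windows $I_j$ and a remainder shorter than a window. For $k\in I_j$, Lemma 4.2 and (5) give
$$|G_k-G_j|\le Cn^{-\varrho}\ell_j=o(1),\qquad|\theta_{k-1}-\theta_j|\le\frac Cn\Big(\ell_jr_n+\sum_{i\in I_j}|\Delta_i|\Big).$$
The function $e_k$ is $CL_k$-Lipschitz and vanishes at $\theta^*$. By (1) and (5), $\sum_{k\in I_j}e_k(\theta_j)=o(\ell_j)r_n$. Consequently,
$$\Big|\sum_{k\in I_j}G_ke_k(\theta_{k-1})\Big|\le o(\ell_j)r_n+\frac{C\ell_j}n\sum_{i\in I_j}|\Delta_i|.$$
The full windows contribute $o(nr_n)+O(\ell_{2n})$ in total, and the remainder contributes $O(\ell_{2n}r_n)$. The claim follows because $\ell_{2n}=o(\sqrt n)$ and $nr_n\ge\sqrt n$. ∎

**Proof of Lemma 4.5.** Fix a sample path on which the preceding lemmas hold. The maximum in the statement is at most $Cr_n$. If the claim fails, there is therefore a subsequence along which $\nu_n/r_n\to0$, while this maximum divided by $r_n$ stays away from zero.

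For $t\in[1,2]$, define
$$w_n(t)=\tilde\theta_{\lfloor nt\rfloor}/r_n,\qquad F_n(t)=\bar f(\theta_{\lfloor nt\rfloor})/r_n.$$
These functions are uniformly bounded, and $|F_n(t)-F_n(s)|\le C|w_n(t)-w_n(s)|$. By (17), Lemma 4.4 and summation by parts,
$$w_n(t)=w_n(1)+\int_1^ts^{-1}G_{\lfloor ns\rfloor+1}F_n(s)\,ds+o(1),$$
uniformly in $t$. Along a further subsequence, $w_n$ and $F_n$ converge uniformly to Lipschitz functions $w$ and $F$, and the gains converge weak-* to some $\bar G$. Thus
$$\dot w(t)=\bar G(t)F(t)/t\quad\text{a.e.}$$
The bound $v^\top\bar G(t)v\ge|v|^2/C$ passes to the limit, so $\bar G(t)$ is invertible almost everywhere. It remains to prove
$$\dot w(t)=-\bar G(t)\dot F(t)\quad\text{a.e.}\tag{18}$$
Indeed, (18) gives $\dot F=-F/t$. Then $F(t)=F(1)/t$, contradicting the choice of subsequence.

Let $t\in(1,2)$ be a Lebesgue point of $\bar G$ at which $w$ and $F$ are differentiable, and put $v=\dot w(t)$. Fix an integer $N$ and a small $h>0$. For $0\le j\le N+1$, set
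$$t_j=t+jh,\qquad\vartheta_j=\theta^*+r_n[w(t)+jhv],\qquad\eta=r_nh(|v|+1).$$
For small $h$, and then large $n$, we have $|\theta_i-\vartheta_j|\le\eta$ whenever $1\le j\le N$ and $i/n\in[t_{j-1},t_{j+1}]$.

For each $x$, the numbers $q_{\vartheta_j}(x)$ form an arithmetic progression with difference $r_nh\,\psi(x)^\top v$. If this difference is nonzero, $x$ belongs to $\mathcal S(\vartheta_j,\eta)$ for at most
$$1+\frac{2(|v|+1)|\psi(x)|}{|\psi(x)^\top v|}$$
indices $j$. Multiplying by $(\psi(x)^\top v)^2$ and integrating gives
$$\sum_{j=1}^Nv^\top R(\vartheta_j,\eta)v\le3(|v|+1)^2\,\mathsf E|\psi_0|^2\le C.$$
Hence some $j$ satisfies $v^\top R(\vartheta_j,\eta)v\le C/N$. Along a further subsequence, this $j$ does not depend on $n$. By (6), uniformly for $k/n\in(t_j,t_{j+1}]$,
$$|[\widehat A_k-A(\vartheta_j)]v|\le CN^{-1/2}+o(1).$$
By (1) and (3),
$$\Big|\frac{\bar f(\vartheta_{j+1})-\bar f(\vartheta_j)}{r_nh}-A(\vartheta_j)v\Big|\le CN^{-1/2}.$$

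Since $\bar f$ is Lipschitz and $w,F$ are differentiable at $t$, this difference quotient is within $\delta(h)+o(1)$ of $\dot F(t)$. Here $\delta(h)\to0$ as $h\to0$ with $N$ fixed, uniformly in $j\le N$. Combining these bounds and multiplying by $G_k$ gives
$$|v+G_k\dot F(t)|\le C[N^{-1/2}+\delta(h)]+o(1).$$
Average over $k$ and let $n\to\infty$:
$$\Big|v+\Big(\frac1h\int_{t_j}^{t_{j+1}}\bar G(s)\,ds\Big)\dot F(t)\Big|\le C[N^{-1/2}+\delta(h)].$$
Letting $h\to0$, and then $N\to\infty$, proves (18). ∎
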